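# Factoring Polyadic Decompositions of Matrix Multiplication Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running one matrix multiplication algorithm inside another amounts to taking the Kronecker product of two polyadic decompositions. We ask whether the equivalence class of such a product determines its factors. We answer this for *admissible* decompositions: products of decompositions that are reduced, as all shortest ones are, and that have a factor matrix with clustering number one. The admissible decompositions of matrix multiplication tensors form, up to equivalence, a Krull monoid whose class group is the Brauer group of the field. Within this class, common factors cancel and roots are unique. Factorization into irreducible algorithms is unique over $\mathbb C$ and over finite fields. Over $\mathbb R$ it need not be unique, but the number of factors is. Over $\mathbb Q$, the possible numbers of factors of one algorithm can form any nonempty finite set of integers at least two. We also prove a Gauss lemma: an admissible real factor, or any factor over $\mathbb Q$, of an integer algorithm is equivalent to an integer algorithm. In contrast, for every $k$ there is a real algorithm whose $j$th power is discretizable exactly when $k$ divides $j$.

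## 1. Introduction

Two $N\times N$ matrices can be multiplied in $O(N^{2.81})$ operations because Strassen's seven-product formulas for $2\times2$ matrices [18] can be nested. An algorithm of this type is described by a *polyadic decomposition* of a matrix multiplication tensor, that is, an expression of the tensor as a sum of rank-1 terms. Nesting corresponds to the Kronecker product of decompositions, and different levels may use different base cases.

Two decompositions are called equivalent if they differ by changes of bases and by scaling and permuting the terms. De Groote [5] showed that all seven-term decompositions for $2\times2$ matrices are equivalent. For $3\times3$ matrices there are many inequivalent decompositions with 23 terms [7, 10]. Berger, Absil, De Lathauwer, Jungers and Van Barel [1] gave an equivalence test which assumes that one of the three factor matrices has *clustering number* one. This held for all their numerical samples. They also gave a necessary condition for a decomposition to be *discretizable*, which amounts to being equivalent to a rational one. Later, Kauers and Moosbauer [12] gave a normal form over finite fields. Moran, Schwartz and Yuan [14] studied descent from quadratic extensions and trace obstructions to integer coefficients.

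These works compare decompositions of a fixed size. Here we study how equivalence interacts with nesting. A change of bases need not respect the block structure of a nested algorithm, so it might turn that algorithm into one built from different base cases. It might also clear denominators that cannot be cleared in the base cases. To our knowledge, neither possibility has been examined.

The assumption of [1] turns out to control both. Call a decomposition of any tensor *connected* if it satisfies that assumption, and *reduced* if it admits no obvious merging of terms (Definition 2.1). Call a product of reduced connected decompositions *admissible*. We show that an admissible decomposition is a product of *primes* in exactly one way (Theorem 4.4).

The primes of a matrix multiplication algorithm need not multiply matrices over the ground field, however. They multiply matrices over central division algebras, and they play the role that prime ideals play in a number ring. The resulting class group is exactly the Brauer group of the field (Theorem 4.8). Thus admissible algorithms factor uniquely over $\mathbb C$. Over $\mathbb R$ uniqueness can fail, but the number of levels is an invariant. Over $\mathbb Q$ even that number can vary (Corollary 4.9). These failures occur among algorithms with at most $N^{2.81}$ terms.

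Integer algorithms behave better. Their connected factors, and all their factors over $\mathbb Q$, are equivalent to integer matrix multiplication algorithms (Theorem 5.3). So nesting cannot clear the denominators of an admissible algorithm. It can remove irrational coefficients, and this can first happen at any prescribed depth (Theorem 5.5).

The closest earlier result is the unique tensor factorization of connected simple matroids, due to Huang, Liang, Wang and Wang [9]. They deduce it from the theorem of Sabidussi and Vizing on Cartesian products of graphs [17, 6]. Their result concerns one matrix without proportional columns, and our Lemma 4.1 is a case of it. A decomposition has three matrices with coupled scalings, which may have proportional columns and several clusters. Moreover, its factors must again be matrix multiplication algorithms, and this requirement is what breaks uniqueness.

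Section 2 fixes the notation and Section 3 introduces products. Section 4 contains the factorization theorems, and Section 5 treats integer and discretizable decompositions. Examples are given in Section 6.

## 2. Preliminaries

### 2.1. Decompositions and their equivalence

A *decomposition* over a field $\mathbb F$ is a finite nonempty family $D=(u_r,v_r,w_r)_{r\in I}$ of triples of nonzero vectors. We write $U,V,W$ for the spans of the $u_r,v_r,w_r$, and $|D|$ for the number of terms. The tensor of $D$ is
$$t(D)=\sum_r u_r\otimes v_r\otimes w_r\in U\otimes V\otimes W.$$
A subfamily is regarded as a decomposition in its own spans.

We write $D\sim D'$, and call $D$ and $D'$ *equivalent*, if there are a bijection $\sigma:I\to I'$ and linear isomorphisms $f,g,h$ with
$$fu_r\otimes gv_r\otimes hw_r=u'_{\sigma(r)}\otimes v'_{\sigma(r)}\otimes w'_{\sigma(r)}\qquad(r\in I).$$

With $\mathbf E_{ij}$ denoting matrix units, the matrix multiplication tensor is
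$$\Phi_{m,p,n}=\sum_{i,j,k}\mathbf E_{ji}\otimes\mathbf E_{kj}\otimes\mathbf E_{ik}\in\mathbb F^{p\times m}\otimes\mathbb F^{n\times p}\otimes\mathbb F^{m\times n}.$$
A *scheme* is a decomposition equivalent to a decomposition of some $\Phi_{m,p,n}$.

If $f,g,h$ are invertible and $f\otimes g\otimes h$ fixes $\Phi_{m,p,n}$, then
$$f(\mathbf U)=\mathbf Q^{-1}\mathbf U\mathbf P,\qquad g(\mathbf V)=\mathbf R^{-1}\mathbf V\mathbf Q,\qquad h(\mathbf W)=\mathbf P^{-1}\mathbf W\mathbf R\tag{1}$$
for some invertible $\mathbf P,\mathbf Q,\mathbf R$; see [5] and [4, Proposition 5]. For decompositions of $\Phi_{m,p,n}$, our equivalence is therefore that of [1].

We call $D$ *fast* if $U,V,W$ all have dimension $N^2$ and $|D|\le N^{2.81}$.

### 2.2. Connected and reduced decompositions

The *$U$-clusters* of $D$ are the parts of the finest partition of $I$ for which the $u_r$ of the different parts span independent subspaces. They are the connected components of the matroid of the $u_r$, and their number is the clustering number of [1]. We say that $D$ is *$U$-connected* if it has one $U$-cluster. The same terms are used for $V$ and $W$.

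**Definition 2.1.** A decomposition is *connected* if it is $U$-, $V$- or $W$-connected. It is *reduced* if, whenever a set of terms has proportional vectors in one position, its vectors in each of the other two positions are linearly independent.

Connectedness is Assumption 4.1 of [1]. A set of terms violating the second condition can be merged into fewer terms (compare [13]). Hence every shortest decomposition is reduced.

**Example 2.1.** In Strassen's scheme $S$, the vectors $u_r$ are the linear forms
$$a_{11},\quad a_{22},\quad a_{21}+a_{22},\quad a_{21}-a_{11},\quad a_{11}+a_{12},\quad a_{12}-a_{22},\quad a_{11}+a_{22}.$$
The sets $\{u_1,u_2,u_3,u_4\}$ and $\{u_1,u_2,u_5,u_6\}$ are circuits, that is, minimal dependent sets. So the first six vectors already form one cluster spanning $U$, and $S$ is connected. It is reduced, since no two of its terms have proportional vectors in any position. ◁

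### 2.3. Discrete decompositions and the Brauer group

In characteristic zero, an *integer scheme* is a decomposition of $\Phi_{m,p,n}$ by integer matrices. In [1], a real scheme is called *discretizable* if it is equivalent to one with all entries in $q\mathbb Z$ for some real $q$. Such a $q$ has $q^3\in\mathbb Q$. Scaling the three positions by $q^{-1},q^{-1},q^2$ shows that the discretizable schemes are those equivalent to a rational decomposition of $\Phi_{m,p,n}$.

The Brauer group $\mathrm{Br}(\mathbb F)$ consists of the classes $[\Delta]$ of central simple $\mathbb F$-algebras, with addition induced by $\otimes$. Each class contains a division algebra, the zero class consists of the matrix algebras, and $[\Delta^{\mathrm{op}}]=-[\Delta]$. We use the following classical facts [16].

- The group is zero for $\mathbb C$ and for finite fields.
- $\mathrm{Br}(\mathbb R)=\{0,[\mathbb H]\}$, where $\mathbb H$ is the algebra of quaternions.
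- $\mathrm{Br}(\mathbb Q)$ is the subgroup of $\mathrm{Br}(\mathbb R)\oplus\bigoplus_\ell\mathrm{Br}(\mathbb Q_\ell)=\frac12\mathbb Z/\mathbb Z\oplus\bigoplus_\ell\mathbb Q/\mathbb Z$ whose coordinates sum to zero.

## 3. Products of decompositions

The product of $D=(u_r,v_r,w_r)_{r\in I}$ and $E=(u'_s,v'_s,w'_s)_{s\in J}$ is
$$D\otimes E=(u_r\otimes u'_s,\ v_r\otimes v'_s,\ w_r\otimes w'_s)_{(r,s)\in I\times J}.$$
Its *rows* $I\times\{s\}$ are equivalent to $D$, and its *columns* $\{r\}\times J$ are equivalent to $E$. Equivalence classes form a commutative monoid, whose unit is the class of one-term decompositions. Products of schemes are schemes, and products of fast decompositions are fast.

More generally, one may use for each $r$ a different decomposition $E_r$ of one tensor $t'$. We call this *substituting* the $E_r$ into $D$. The result is a decomposition of $t(D)\otimes t'$.

**Proposition 3.1.**

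1. *In each position, the clusters of $D\otimes E$ are the products of a cluster of $D$ and a cluster of $E$.*
2. *Substituting reduced decompositions into a reduced decomposition gives a reduced decomposition. If $D\otimes E$ is reduced, so are $D$ and $E$.*

*Proof.* Products of clusters span independent subspaces. Each of them is a single cluster, because its rows and columns are.

Next, take a set of terms of a substitution with proportional first vectors. The $u_r$ that occur are proportional, so the corresponding $v_r$ are independent. For each $r$, the second vectors of $E_r$ that occur are independent for the same reason. Hence the tensor products are independent. The other positions are symmetric. The last statement holds because subfamilies of a reduced decomposition are reduced. ∎

**Definition 3.1.** A *prime* is a reduced connected decomposition with more than one term that is not equivalent to a product of two shorter decompositions. A decomposition is *admissible* if it is equivalent to a product of reduced connected decompositions. An admissible scheme with more than one term is *irreducible* if it is not equivalent to a product of two shorter admissible schemes.

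By Proposition 3.1, all factors of a reduced connected decomposition are reduced and connected. For such a decomposition, restricting to admissible factors therefore loses nothing. It also follows that every admissible decomposition is a product of primes.

Write $[k]=(1,e_i,e_i)_{i\le k}$ for the classical scheme for $\Phi_{1,1,k}$. It is reduced and $U$-connected. The classical scheme for $\Phi_{m,p,n}$ is a product of three such schemes in different positions, so it is admissible.

Our two questions can now be made precise.

*Does the equivalence class of an admissible scheme determine its irreducible factors?* This is answered in Section 4.

*Can a product be equivalent to an integer scheme, or be discretizable, when its factors are not?* This is answered in Section 5.

## 4. Factorization of admissible decompositions

### 4.1. The points of a decomposition

Let $X(D)$ be the set of lines $\mathbb Fu_r$, which we call the *points* of $D$. For nonempty $Y\subseteq X(D)$, let $D|Y$ be the subfamily of terms whose point lies in $Y$. Then
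$$X(D\otimes E)=X(D)\times X(E),\qquad (D\otimes E)|(Y\times Y')=D|Y\otimes E|Y'.\tag{2}$$
If $D$ is reduced and $x$ is a point, then $D|\{x\}\sim[k]$ for some $k$.

The next lemma follows from [9, Corollary 3.2]. We include a short linear version of the proof given there.

**Lemma 4.1.** *Let $D\sim A_1\otimes A_2\sim B_1\otimes B_2$ be $U$-connected. One can identify $X(D)$ with a product $Z_{11}\times Z_{12}\times Z_{21}\times Z_{22}$ so that the projection onto $X(A_i)$ is the projection onto $Z_{i1}\times Z_{i2}$, and the projection onto $X(B_j)$ is the projection onto $Z_{1j}\times Z_{2j}$.*

*Proof.* A *relation* on a set $X$ of lines is a choice of one vector in each line, with sum zero. Call a nonzero relation *essential* if it is not a sum of relations with fewer nonzero entries. Let $\Gamma(X)$ be the graph joining two lines when both occur in one essential relation. Essential relations span all relations, so $\Gamma(X(D))$ is connected.

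We claim that $\Gamma(X_1\times X_2)$ is the Cartesian product of $\Gamma(X_1)$ and $\Gamma(X_2)$. Let $\sum_{i=1}^l a_i\otimes b_i=0$ be an essential relation with $l$ nonzero entries, and let $S_1,S_2$ be the projections of its support. Every relation on $S_1\times S_2$ is a sum of relations supported on circuits in its rows and columns. One of these circuits must have at least $l$ elements, so we may assume that $S_1$ is a circuit of size $l$. The $a_i$ then satisfy only one linear dependence up to scaling, which forces the $b_i$ to be proportional. Thus every essential relation lies in a row or a column.

A relation in a row $X_1\times\{y\}$ is essential in the product if and only if it is essential in $X_1$. Indeed, if $\varphi$ is a linear form that does not vanish on $y$, then $1\otimes\varphi$ maps relations to relations without increasing the number of nonzero entries. The same holds for columns, and the claim follows.

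Any two Cartesian factorizations of a connected graph are obtained by grouping the coordinates of one prime factorization [6, Theorem 6.8]. Let $Z_{ij}$ be the product of the coordinates assigned to both $A_i$ and $B_j$. ∎

### 4.2. The content of a decomposition

Points do not detect factors $[k]$, so we first split these factors off. Let $D$ be reduced. Its *blocks* are the classes of the equivalence relation on $I$ generated by the $V$-clusters and the $W$-clusters. Both $V$ and $W$ are direct sums over the blocks. Two blocks have the same *type* if they are related by an equivalence in which $f$ is the identity.

The *content* $c(D)$ is the greatest common divisor of the numbers of blocks of the various types. Let $D^\circ$ be obtained by keeping a fraction $1/c(D)$ of the blocks of each type. Then $c(D)$ and the class of $D^\circ$ depend only on the class of $D$, and
$$D\sim[c(D)]\otimes D^\circ,\qquad c(D^\circ)=1,\qquad([k]\otimes D)^\circ\sim D^\circ.\tag{3}$$

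**Lemma 4.2.** *For reduced $D$ and $E$, we have $c(D\otimes E)=c(D)c(E)$ and $(D\otimes E)^\circ\sim D^\circ\otimes E^\circ$.*

*Proof.* By Proposition 3.1, the blocks of $D\otimes E$ are the products $B\times C$ of blocks. We show that $B\times C$ and $B'\times C'$ have the same type if and only if $B,B'$ do and $C,C'$ do. Sufficiency is clear.

Conversely, an equivalence from $B\times C$ to $B'\times C'$ with $f$ the identity preserves points. Choose a point $y$ of $C$, and let $C_y,C'_y$ be the sets of terms of $C,C'$ with point $y$. The equivalence maps $B\times C_y$ onto $B'\times C'_y$. Since $E$ is reduced, the blocks of these two subfamilies are their rows. So some row $B\times\{s\}$ is mapped onto a row $B'\times\{s'\}$. As $u'_s$ and $u'_{s'}$ are proportional, $B$ and $B'$ have the same type. By symmetry, so do $C$ and $C'$.

If the types of $D$ and $E$ have multiplicities $a_i$ and $b_j$, those of $D\otimes E$ therefore have multiplicities $a_ib_j$. This proves the first formula, and the second follows from (3). ∎

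### 4.3. Unique factorization into primes

**Lemma 4.3.** *A reduced $U$-connected decomposition is a product of primes in only one way, up to order and equivalence.*

*Proof.* By (3), a $U$-connected prime either has content one or is equivalent to $[\ell]$ for a prime number $\ell$. By Lemma 4.2, it suffices to treat decompositions $D$ of content one. All their factors have content one.

Suppose that $D\sim A_1\otimes A_2\sim B_1\otimes B_2$. Use the coordinates of Lemma 4.1 and fix a point $z=(z_{ij})$. Let $L_{ij}$ be the set of points that agree with $z$ outside the coordinate $ij$, and put $C_{ij}=(D|L_{ij})^\circ$. We claim that
$$A_i\sim C_{i1}\otimes C_{i2},\qquad B_j\sim C_{1j}\otimes C_{2j}.\tag{4}$$

Put $G_j=B_j|(Z_{1j}\times\{z_{2j}\})$. Restrict $D$ to $Z_{11}\times Z_{12}\times\{z_{21}\}\times\{z_{22}\}$ and apply (2) to both factorizations. This gives $A_1\otimes[k]\sim G_1\otimes G_2$ for some $k$. In the same way, $D|L_{1j}\sim G_j\otimes[k_j]$ for some $k_j$, so $G_j^\circ\sim C_{1j}$. Lemma 4.2 now gives $A_1\sim C_{11}\otimes C_{12}$. The other three cases of (4) are symmetric.

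Now take two prime factorizations of $D$. Let $A_1$ and $B_1$ be their first primes, and let $A_2$ and $B_2$ be the products of the remaining ones. If $|C_{11}|>1$, then (4) gives $A_1\sim B_1$ and $A_2\sim C_{22}\sim B_2$. Otherwise it gives $A_2\sim B_1\otimes C_{22}$ and $B_2\sim A_1\otimes C_{22}$. In both cases, induction on $|D|$ shows that the two factorizations agree. ∎

A product of primes that are connected in different positions may not be connected at all. Uniqueness nevertheless persists.

**Theorem 4.4.** *Let $D$ and $D'$ be products of primes, and let $E$ be reduced. If $D\otimes E\sim D'\otimes E$, then each class of primes occurs equally often in $D$ and in $D'$. In particular, the classes of admissible decompositions form the free commutative monoid on the classes of primes.*

*Proof.* Let $a_Q$ and $a'_Q$ be the multiplicities of the prime $Q$ in the two products. Suppose they differ for some prime, and choose such a prime $P$ with $|P|$ maximal. By symmetry, assume that $P$ is $U$-connected.

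Each $U$-cluster of a reduced decomposition $G$ has a unique prime factorization by Lemma 4.3. Let $\operatorname{ord}(G)$ be the least multiplicity of $P$ in these factorizations. By Proposition 3.1, $\operatorname{ord}$ is additive on products. Therefore
$$\sum_Q(a_Q-a'_Q)\operatorname{ord}(Q)=0.$$
We have $\operatorname{ord}(P)=1$. If $|Q|\le|P|$ and $Q\not\sim P$, then no cluster of $Q$ has $P$ as a factor, so $\operatorname{ord}(Q)=0$. The sum thus equals $a_P-a'_P$, a contradiction. ∎

### 4.4. The Brauer class of a decomposition

We next determine which products of primes are schemes. A nonzero tensor $t\in U\otimes V\otimes W$ is *concise* if none of the three spaces can be replaced by a proper subspace. For concise $t$, let
$$N_{UV}(t)=\{f\in\operatorname{End}U:\ (f\otimes1\otimes1)t=(1\otimes g\otimes1)t\ \text{ for some }g\in\operatorname{End}V\},$$
and define the algebras for the other five ordered pairs likewise. These are the usual *nuclei* of $t$; see, e.g., [2]. By conciseness, $f$ and $g$ determine each other, and $N_{VU}\cong N_{UV}^{\mathrm{op}}$.

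Let $\Sigma\subseteq U\otimes W$ be the image of $V^*$ under contraction with $t$. Then $f\in N_{UV}$ if and only if $f\otimes1$ preserves $\Sigma$.

**Lemma 4.5.** *For concise $t$ and $t'$, we have $N_{UV}(t\otimes t')=N_{UV}(t)\otimes N_{UV}(t')$.*

*Proof.* The space attached to $t\otimes t'$ is $\Sigma\otimes\Sigma'$, which gives the inclusion $\supseteq$. Suppose that $\sum_i f_i\otimes f'_i$ preserves this space, with the $f'_i$ linearly independent. By conciseness, the maps $(f'_i\otimes1)|_{\Sigma'}$ are also independent. Reducing modulo $\Sigma$ in the first factor shows that each $f_i\otimes1$ preserves $\Sigma$. So the element lies in $N_{UV}(t)\otimes\operatorname{End}U'$. By symmetry it lies in $\operatorname{End}U\otimes N_{UV}(t')$, and hence in the intersection of the two. ∎

**Definition 4.1.** A concise tensor is *central* if, on each of its three spaces, the two nuclei commute and their tensor product maps isomorphically onto the endomorphism algebra. The nuclei are then tensor factors of matrix algebras, hence central simple. The *Brauer class* of $t$ is $\beta(t)=[N_{UV}]$. We use the same words for a decomposition $D$ when they apply to $t(D)$.

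Nuclei are defined by linear equations. Centrality is therefore unaffected by extending the field, and $\beta$ is compatible with such extensions.

**Proposition 4.6.**

1. *$D\otimes E$ is central if and only if $D$ and $E$ are. In that case $\beta(D\otimes E)=\beta(D)+\beta(E)$.*
2. *$D$ is a scheme if and only if it is central and $\beta(D)=0$.*
3. *The multiplication tensor of a central simple algebra $\Delta$ is central, with class $[\Delta]$.*

*Proof.* (1) Ranks of flattenings multiply, so a product is concise if and only if both factors are. A tensor product of linear maps between nonzero spaces is bijective if and only if both maps are. Now apply Lemma 4.5.

(2) For $\Phi_{m,p,n}$, the space $\Sigma$ is spanned by the elements $\sum_i\mathbf E_{ji}\otimes\mathbf E_{ik}$. Hence $N_{UV}$ consists of the left multiplications by $p\times p$ matrices. Similarly, $N_{UW}$ consists of the right multiplications by $m\times m$ matrices. By cyclic symmetry, $\Phi_{m,p,n}$ is central, with class zero.

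Conversely, for a central tensor the algebras $N_{UV},N_{VW},N_{WU}$ have the same class. If it is zero, identify them with $\mathbb F^{p\times p},\mathbb F^{n\times n},\mathbb F^{m\times m}$. The spaces $U,V,W$ are simple bimodules, so they can be identified with $\mathbb F^{p\times m},\mathbb F^{n\times p},\mathbb F^{m\times n}$. The equations defining $N_{UV}$ say that $t$, viewed as a matrix in its two indices of size $p$, commutes with every matrix. The same holds for the sizes $n$ and $m$. Thus $t$ is a nonzero multiple of $\Phi_{m,p,n}$.

(3) The tensor becomes a matrix multiplication tensor over a splitting field, so it is central. The identity $(xa)y=x(ay)$ embeds $\Delta$ in $N_{UV}$, and the dimensions agree. ∎

### 4.5. Factorization into schemes

**Lemma 4.7.** *Every element of $\mathrm{Br}(\mathbb F)$ is the class of infinitely many inequivalent fast central primes.*

*Proof.* Let $\Delta$ be a central division algebra of dimension $d^2$. Each basis $(e_i)$ gives the decomposition $(e_i^*,e_j^*,e_ie_j)_{i,j}$ of its multiplication tensor. This decomposition is reduced because the $e_i$ are invertible.

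Substitute it into the first six terms of $S$. Into the seventh term, substitute the decomposition given by a basis whose dual basis contains $\sum_ie_i^*$. The result $G$ is reduced and central, with class $[\Delta]$. For each $i$, the vectors $u_r\otimes e_i^*$ with $r\le6$ lie in one cluster and span $U\otimes e_i^*$. The vector $u_7\otimes\sum_ie_i^*$ forces these clusters to coincide. So $G$ is $U$-connected.

The decomposition $G\otimes S^{\otimes k}$ has $L=7^{k+1}d^4$ terms, and its spaces have dimension $h=4^{k+1}d^2$. Choose $h$ terms whose first vectors form a basis, and substitute $S$ into them. Into each remaining term, substitute either $S$ or the classical eight-term scheme. Every length from $7L$ to $8L-h$ is obtained in this way.

Each result is reduced and central, with class $[\Delta]$. It is also $U$-connected. Indeed, $x\otimes a_{11}$ occurs for every first vector $x$ of $G\otimes S^{\otimes k}$, and these vectors lie in one cluster. That cluster contains the $h$ chosen copies of $S$, which span the whole space.

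Since $h/L\to0$, the prime number theorem gives a prime number in $[7L,8L-h]$ for all large $k$. A decomposition of that length is not a product of two shorter ones. Its spaces have dimension $N^2$ with $N=2^{k+2}d$. It is fast for large $k$, because $\log_27<2.81$. ∎

Theorem 4.4, Proposition 4.6 and Lemma 4.7 together prove the main result of this section.

**Theorem 4.8.** *Over any field $\mathbb F$, the monoid of classes of admissible schemes is isomorphic to the monoid of finite multisets $\{P_1,\dots,P_k\}$ of classes of central primes such that*
$$\beta(P_1)+\dots+\beta(P_k)=0\quad\text{in }\mathrm{Br}(\mathbb F).$$
*Every Brauer class contains infinitely many fast primes.*

Each central prime $P$ is the greatest common divisor of two schemes $P\otimes Q$ and $P\otimes Q'$. In the language of factorization theory, the admissible schemes therefore form a Krull monoid with class group $\mathrm{Br}(\mathbb F)$.

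**Corollary 4.9.** *The following hold for admissible schemes.*

1. *Over every field, $D\otimes E\sim D'\otimes E$ implies $D\sim D'$. So does $D^{\otimes k}\sim D'^{\otimes k}$, for any $k\ge1$.*
2. *Factorization into irreducible schemes is always unique if and only if $\mathrm{Br}(\mathbb F)=0$. Otherwise uniqueness fails for a fast connected scheme.*
3. *Over $\mathbb R$, all factorizations of a scheme into irreducible schemes have the same number of factors.*
4. *Over $\mathbb Q$, every nonempty finite subset of $\{2,3,\dots\}$ is the set of numbers of factors in such factorizations of some fast connected scheme.*

*Proof.* (1) Both statements hold in a free commutative monoid.

(2) If $\mathrm{Br}(\mathbb F)=0$, the irreducible schemes are the central primes. Otherwise take $\beta\ne0$. By Lemma 4.7, there are four inequivalent fast $U$-connected primes, $P,P'$ of class $\beta$ and $Q,Q'$ of class $-\beta$. Then
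$$(P\otimes Q)\otimes(P'\otimes Q')\sim(P\otimes Q')\otimes(P'\otimes Q)$$
gives two different factorizations into irreducible schemes.

(3) An irreducible scheme is a prime of class zero or a product of two primes of class $[\mathbb H]$. A scheme with $a$ primes of class zero and $2b$ primes of class $[\mathbb H]$ thus always has $a+b$ irreducible factors. This is Carlitz's argument for number rings of class number two.

(4) Kainrath [11] proved the following for every infinite abelian group and every such subset $\mathcal L$. There is a finite zero-sum sequence in the group whose partitions into minimal zero-sum sequences have exactly the numbers of parts in $\mathcal L$. Apply this to $\mathrm{Br}(\mathbb Q)$, and replace each entry by a fast $U$-connected prime of that class. ∎

**Remark 4.1.** Nonzero classes require matrices of large rank. In a decomposition of $\Phi_{m,p,n}$ we have $\dim(N_{UV}u_r)=p\operatorname{rank}(u_r)$. A module over a central simple algebra of degree $p'$ and index $e$ has dimension divisible by $p'e$. If a prime of a scheme has a class of index $e$, so does its cofactor, and Lemma 4.5 shows that $e^2$ divides the rank of every $u_r$. So an admissible scheme in which some $u_r$ has squarefree rank factors uniquely, over any field. ◁

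## 5. Integer and discretizable products

### 5.1. Descent of equivalences

The following lemma rests on the linearization used in [1, Section 4.2].

**Lemma 5.1.** *If two connected decompositions over $\mathbb Q$ are equivalent over an extension field, then they are equivalent over $\mathbb Q$.*

*Proof.* Assume that they are $U$-connected. After reindexing, we have $fu_r=\lambda_ru'_r$, $gv_r=\mu_rv'_r$ and $hw_r=\nu_rw'_r$, with $\lambda_r\mu_r\nu_r=1$.

The first equations form a rational linear system in $(f,\lambda)$. If $f_1$ is another solution, then every $u_r$ is an eigenvector of $f^{-1}f_1$, which is therefore scalar. So the solution space is a rational line. After rescaling $f$ and $g$ inversely, we may assume that $(f,\lambda)$ is rational.

The remaining conditions read $gv_r=\mu_rv'_r$ and $h^{-1}w'_r=\lambda_r\mu_rw_r$. They form a rational linear system in $(g,h^{-1},\mu)$. The polynomial $\det(g)\det(h^{-1})$ does not vanish identically on its solution space, so it is nonzero at some rational solution. ∎

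### 5.2. Lattices and the trace form

Let $\mathbb K$ be a finite extension of $\mathbb Q_\ell$, with valuation ring $O$ and valuation normalized by $\operatorname{val}(\ell)=1$. For a full $O$-lattice $L\subset\mathbb K^d$, let $\operatorname{vol}L$ be $1/d$ times the valuation of the determinant of a basis. It is unchanged by extending $\mathbb K$. If $L\subseteq L'$, then $\operatorname{vol}L\ge\operatorname{vol}L'$, with equality only when $L=L'$.

For a lattice $L$ of matrices, let $L^\#$ be its dual under the pairing $\operatorname{trace}(\mathbf X\mathbf Y)$. Then
$$\operatorname{vol}(cL)=\operatorname{val}c+\operatorname{vol}L,\qquad\operatorname{vol}L^\#=-\operatorname{vol}L,\qquad\operatorname{vol}\operatorname{Hom}(\Lambda,\Lambda')=\operatorname{vol}\Lambda'-\operatorname{vol}\Lambda.$$

Consider lattices $L_1\subset\mathbb K^{p\times m}$, $L_2\subset\mathbb K^{n\times p}$ and $L_3\subset\mathbb K^{m\times n}$. Call the triple *standard* if it has the form
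$$\big(\operatorname{Hom}(\Lambda,\Lambda'),\ \operatorname{Hom}(\Lambda',\Lambda''),\ \operatorname{Hom}(\Lambda'',\Lambda)\big)$$
for lattices $\Lambda\subset\mathbb K^m$, $\Lambda'\subset\mathbb K^p$ and $\Lambda''\subset\mathbb K^n$. The transformations (1) preserve standard triples. They also preserve the form $\tau(\mathbf U,\mathbf V,\mathbf W)=\operatorname{trace}(\mathbf W\mathbf V\mathbf U)$.

The inequalities below are an integral form of the known semistability of $\Phi_{m,p,n}$ (see [3] for the complex case). We also need their equality case.

**Lemma 5.2.** *Put $\rho=\operatorname{vol}L_1+\operatorname{vol}L_2+\operatorname{vol}L_3$.*

1. *If $\tau(L_1,L_2,L_3)\subseteq O$, then $\rho\ge0$.*
2. *If $\Phi_{m,p,n}\in L_1\otimes L_2\otimes L_3$, then $\rho\le0$.*

*In either case, $\rho=0$ implies that the triple is standard.*

*Proof.* In case 1 we have $L_2L_1\subseteq L_3^\#$. For $i\le m$, let $\Lambda_i\subset\mathbb K^p$ be the lattice of $i$th columns of those matrices in $L_1$ whose first $i-1$ columns vanish. Define $\Omega_i\subset\mathbb K^n$ in the same way from $L_3^\#$. Block triangular bases show that $\operatorname{vol}L_1$ is the mean of the $\operatorname{vol}\Lambda_i$, and that $\operatorname{vol}L_3^\#$ is the mean of the $\operatorname{vol}\Omega_i$. Since $L_2\subseteq\operatorname{Hom}(\Lambda_i,\Omega_i)$,
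$$\operatorname{vol}L_2\ge\operatorname{vol}\Omega_i-\operatorname{vol}\Lambda_i.$$
Averaging over $i$ gives $\rho\ge0$.

If $\rho=0$, then $L_2=\operatorname{Hom}(\Lambda_1,\Omega_1)$. By cyclic symmetry, $L_1=\operatorname{Hom}(\Lambda,\Lambda')$ for some lattices $\Lambda,\Lambda'$. The first columns of such a lattice form a scalar multiple of $\Lambda'$. After rescaling $\Lambda$ and $\Lambda'$, we thus have $\Lambda'=\Lambda_1$. Now $L_3^\#$ contains $L_2L_1=\operatorname{Hom}(\Lambda,\Omega_1)$ and has the same volume. So the two are equal, and the triple is standard.

The hypothesis of case 2 says that $\operatorname{trace}(\mathbf A\mathbf B\mathbf C)\in O$ for all $\mathbf A\in L_1^\#$, $\mathbf B\in L_2^\#$ and $\mathbf C\in L_3^\#$. Apply case 1 to $(L_3^\#,L_2^\#,L_1^\#)$ and dualize. ∎

### 5.3. A Gauss lemma for schemes

In the next theorem, the factors are not assumed to be schemes or to be reduced.

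**Theorem 5.3.** *Let $\mathbb F$ have characteristic zero, and let $A\otimes B$ be equivalent over $\mathbb F$ to an integer scheme. If $\mathbb F=\mathbb Q$, or if $A$ is connected, then $A$ is equivalent to an integer scheme.*

*Proof.* Let $Z$ be the integer scheme, indexed by pairs $(r,s)$ through the equivalence. Replace $A$ and $B$ by a row and a column of $Z$. They are now defined over $\mathbb Q$, and they are central by Proposition 4.6. Every row $Z_s$ is equivalent to $A$ over $\mathbb Q$. This is clear if $\mathbb F=\mathbb Q$, and follows from Lemma 5.1 if $A$ is connected. By the Nullstellensatz, the termwise equivalence $Z\sim A\otimes B$ holds over a number field.

*Step 1: at each prime number $\ell$, some row spans a standard triple.* Choose a finite extension $\mathbb K$ of $\mathbb Q_\ell$ over which this equivalence holds and both Brauer classes vanish. Over $\mathbb K$, identify $A=(u_r,v_r,w_r)$ and $B=(u'_s,v'_s,w'_s)$ with decompositions of matrix multiplication tensors. After a transformation (1), the terms of $Z$ are
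$$(\lambda_{rs}u_r\otimes u'_s,\ \mu_{rs}v_r\otimes v'_s,\ \nu_{rs}w_r\otimes w'_s),\qquad\lambda_{rs}\mu_{rs}\nu_{rs}=1.$$

For fixed $s$, let $L_1^s,L_2^s,L_3^s$ be the $O$-spans of the vectors $\lambda_{rs}u_r$, $\mu_{rs}v_r$ and $\nu_{rs}w_r$. Denote their volumes by $a_s,b_s,c_s$. Since $t(A)\in L_1^s\otimes L_2^s\otimes L_3^s$, Lemma 5.2(2) gives
$$\delta:=\max_s(a_s+b_s+c_s)\le0.$$

The form $\tau$ takes integer values on the matrices of $Z$, including matrices from different terms. It is also multiplicative under Kronecker products. Hence, for all $s,s',s''$,
$$\tau(u'_s,v'_{s'},w'_{s''})\cdot\tau(L_1^s,L_2^{s'},L_3^{s''})\subseteq O.$$
By Lemma 5.2(1), with the convention $\operatorname{val}0=+\infty$,
$$a_s+b_{s'}+c_{s''}+\operatorname{val}\tau(u'_s,v'_{s'},w'_{s''})\ge0.\tag{5}$$

We now use these volumes as scalings for $B$. Enlarge $\mathbb K$ so that all of them are valuations of elements, and write $\ell^a$ for an element of valuation $a$. Let $L'_1,L'_2,L'_3$ be spanned by the vectors $\ell^{a_s}u'_s$, $\ell^{b_s}v'_s$ and $\ell^{c_s}w'_s$, and let $\rho$ be the sum of their volumes.

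By (5), $\tau$ is integral on these lattices, so $\rho\ge0$. By the definition of $\delta$, we have $t(B)\in(\ell^{-\delta}L'_1)\otimes L'_2\otimes L'_3$, so $\rho-\delta\le0$. Thus $\delta=0$. By Lemma 5.2, the triple $(L_1^s,L_2^s,L_3^s)$ is standard for some $s$.

Transport the $\mathbb Z_\ell$-spans of the vectors of this row $Z_s$ to $A$ by a rational equivalence. We obtain $\mathbb Z_\ell$-lattices $M_1,M_2,M_3$ such that every term of $A$ lies in $M_1\otimes M_2\otimes M_3$. They become a standard triple over $\mathbb K$. By (1), this holds for every identification of $t(A)$ with a matrix multiplication tensor.

*Step 2: $A$ is a scheme over $\mathbb Q$.* Let $N_{UV}$ be the nucleus of $t(A)$, of dimension $p^2$. Let $R$ be the ring of elements of $N_{UV}\otimes\mathbb Q_\ell$ that preserve $M_1$. Since $O$ is free over $\mathbb Z_\ell$, Step 1 gives $R\otimes O\cong O^{p\times p}$. So $R/\ell R$ is central simple over the field with $\ell$ elements, and hence is an algebra of $p\times p$ matrices.

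Its $p$ diagonal idempotents lift to orthogonal idempotents of the complete ring $R$. A central simple algebra of dimension $p^2$ with $p$ nonzero orthogonal idempotents is a matrix algebra. Thus $\beta(A)$ vanishes over every $\mathbb Q_\ell$. By the description of $\mathrm{Br}(\mathbb Q)$, it is zero.

*Step 3: $A$ is equivalent to an integer scheme.* Identify $t(A)$ with $\Phi_{m,p,n}$ over $\mathbb Q$. For each $\ell$, the volumes of $M_1,M_2,M_3$ sum to zero. By Lemma 5.2(2), they form a standard triple over $\mathbb Q_\ell$ itself. So there are lattices in $\mathbb Q_\ell^m,\mathbb Q_\ell^p,\mathbb Q_\ell^n$ with respect to which all terms of $A$ are integral.

For all but finitely many $\ell$, the coordinate lattices have this property, and we choose them. There are then $\mathbb Z$-lattices in $\mathbb Q^m,\mathbb Q^p,\mathbb Q^n$ with the chosen completions. In bases of these lattices, each term of $A$ is an integer tensor of rank one. Scale its first two matrices to be primitive integer matrices. The third is then an integer matrix as well. ∎

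**Corollary 5.4.** *Let $D$ be an admissible scheme in characteristic zero. Suppose that $D\otimes E$ is equivalent to an integer scheme for some decomposition $E$. Then $D$ is equivalent to an integer scheme, and its factorization into irreducible schemes is unique.*

*Proof.* By Theorem 5.3, every prime of $D$ is equivalent to an integer scheme. In particular, each has Brauer class zero. Apply Theorem 4.8. ∎

The corresponding statement for discretizability fails at every depth.

**Theorem 5.5.** *For every $k\ge1$ there is a fast, reduced, connected real scheme $D$ such that $D^{\otimes j}$ is discretizable if and only if $k$ divides $j$.*

*Proof.* Let $\beta\in\mathrm{Br}(\mathbb Q)$ have coordinates $1/k$ at $2$, $-1/k$ at $3$, and zero elsewhere. It has order $k$ and vanishes over $\mathbb R$. Take a fast prime $P$ over $\mathbb Q$ of class $\beta$, and let $D$ be $P$ regarded over $\mathbb R$. By Proposition 4.6, $D$ is a scheme. By Lemma 5.1, $D^{\otimes j}$ is discretizable if and only if $P^{\otimes j}$ is a scheme over $\mathbb Q$. This holds exactly when $j\beta=0$. ∎

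## 6. Examples

### 6.1. Unique and non-unique factorizations

Strassen's scheme has seven terms, so it is prime. Over every field, the only factors of $S^{\otimes k}$ are therefore the powers of $S$. Likewise, reduced connected schemes for $\Phi_{3,3,3}$ with 23 terms are prime. A list of $h$ inequivalent ones yields exactly $\binom{h+k-1}{k}$ inequivalent products with $k$ levels.

For a small real scheme with two factorizations, consider the quaternion product $z=xy$. Put $c_k=\sum_{i\oplus j=k}x_iy_j$, where $\oplus$ is bitwise addition on $\{0,1,2,3\}$. Then
$$z_0=2x_0y_0-c_0,\quad z_1=c_1-2x_3y_2,\quad z_2=c_2-2x_1y_3,\quad z_3=c_3-2x_2y_1.$$
The Hadamard transform computes the $c_k$ with four products. This gives the classical eight-term decomposition $H$ [8], which is reduced and $U$-connected.

For a second decomposition, fix a basis $(e_j)$ of $\mathbb H$ and choose a generic basis $(b_{ij})_i$ for each $j$. The family $H'=(b_{ij}^*,e_j^*,b_{ij}e_j)_{i,j}$ has 16 terms and is also reduced and $U$-connected.

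Both are prime. Indeed, a factor of class $[\mathbb H]$ has spaces of dimension at least four. Its cofactor then has one-dimensional spaces and, being reduced, has one term. Consequently
$$(H\otimes H)\otimes(H'\otimes H')\sim(H\otimes H')\otimes(H\otimes H')$$
is a real scheme for $\Phi_{16,16,16}$ with two factorizations into irreducible schemes for $\Phi_{4,4,4}$. The factors have 64 and 256 terms on the left, and 128 terms each on the right.

### 6.2. The two hypotheses cannot be dropped

Without connectedness, cancellation fails over $\mathbb Q$. For $b=1,2$, present $\mathbb Q^{2\times2}$ by generators with $i^2=1$, $j^2=b$ and $ij=-ji$. Let $D_b$ be the reduced scheme $(e^*,e'^*,ee')$, where $e,e'$ run over the basis $1,i,j,ij$.

The ratios of the determinants of the third matrices, taken modulo squares, are invariant under equivalence. They are $\pm1$ for $D_1$ and include $2$ for $D_2$. So $D_1\not\sim D_2$.

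In the tensor product of the two algebras, the pairs $(i\otimes1,\ j\otimes j)$ and $(i\otimes i,\ 1\otimes j)$ commute with each other. Both satisfy the relations with $b=2$. Their monomials give the product basis up to scalars. Hence $D_1\otimes D_2\sim D_2\otimes D_2$.

Without reducedness, uniqueness fails even over $\mathbb C$. Let $x$ be the decomposition $1=\frac12+\frac12$ of $\Phi_{1,1,1}$, and let $+$ denote the direct sum in the positions $V$ and $W$. The identity
$$(1+x+x^2)(1+x^3)=(1+x)(1+x^2+x^4),$$
used for ordered sets by Nakayama and Hashimoto [15], relates four connected schemes with 7, 9, 3 and 21 terms. None of them is a product of two shorter decompositions. One factor would have $\dim V=1$, so its length would divide the size of every $V$-cluster, and one of these clusters has size one.

## 7. Conclusions

Admissible decompositions factor uniquely into primes. A single invariant, the Brauer class, decides which products of central primes multiply matrices. This determines when the base cases of an admissible nested algorithm can be recovered from its equivalence class. In particular, they can always be recovered over $\mathbb C$, over finite fields, and for integer algorithms.

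Three questions remain open. Our examples of non-unique factorization can be chosen fast, but we do not know whether a shortest scheme can factor in two ways. We have not shown that every factor of an admissible decomposition is admissible when that decomposition is not connected. Finally, our proofs do not give a polynomial-time method for finding the prime factors.
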